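# Relative-Error Trust Region Bounds for Discounted and Average-Reward Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust region methods rest on a bound for the gap between the true performance difference of two policies and a surrogate objective. The bounds of Ma et al. and of Dai and Gluzman cover both the discounted and the average criterion. They multiply the largest expected advantage over all states by a time constant of the new policy. We prove a bound, valid for every pair of policies and every discount factor $\gamma\in(0,1]$, that implies both. It charges this product only for the part of the update that leaves a clipping region $|\pi'/\pi-1|\le\alpha$. Inside the region, the largest advantage is replaced by the mean absolute advantage up to a logarithm, and the time constant is replaced by its square root. For updates that stay inside, the time constant may also be that of the current policy. A family of MDPs shows that the resulting relative error is optimal up to an absolute constant, jointly in all of its parameters.

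## 1 Introduction

On-policy reinforcement learning algorithms such as TRPO and PPO [Schulman et al., 2015; 2017] evaluate a candidate policy on states sampled from the current one. The resulting surrogate objective ignores the shift of the state distribution. A policy improvement bound controls this error, and so determines how long a step can be trusted.

The classical bounds [Kakade and Langford, 2002; Schulman et al., 2015; Achiam et al., 2017] diverge as $\gamma\to1$. Zhang and Ross [2021] obtained an average-reward bound in terms of Kemeny's constant, and Ma et al. [2021] gave a single theorem for both criteria. Dai and Gluzman [2021] used an ergodicity coefficient instead. They showed that it is the smallest condition number for the shift in total variation, so that argument cannot be improved by finding a better time constant.

These bounds have three weaknesses. First, the penalty scales with the largest expected advantage, while the surrogate gain is an average. One rarely visited state can therefore make the bound vacuous. Second, the penalty is linear in the time constant. Third, the time constant belongs to the new policy, which has not yet been run.

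In this paper, we split an update into a multiplicative part of relative size $\alpha$ and a remainder. The remainder pays the Dai–Gluzman penalty. The multiplicative part pays only a fraction of the *mean* absolute advantage. When there is no remainder and the fraction is small, its worst-case order is exactly
$$
\alpha\,\min\big\{\sqrt{\kappa\ell},\ \ell\sqrt{\tau},\ n\big\}.
$$
Here $\kappa$ is Kemeny's constant and $\tau\le1/(1-\gamma)$ is the ergodicity coefficient, for either policy. The number of states is $n$, and $\ell$ is one plus the logarithm of the ratio of the largest to the mean absolute advantage. The first two terms of the upper bound, and the matching lower bound, are our main contributions. The third term follows from O'Cinneide [1993]. On some MDPs, the radius for which improvement is certified becomes exponentially larger than before.

## 2 Preliminaries

### 2.1 Discounted and Average Reward MDPs

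Let $\langle\mathcal S,\mathcal A,P,r,d_0\rangle$ be a finite MDP with $n=|\mathcal S|\ge2$. As in Ma et al. [2021], the transition matrix $P_\pi$ of every policy is irreducible. Distributions are row vectors and functions are column vectors, so $df$ is the mean of $f$ under $d$. We write $\mathrm{sp}(f)=\max f-\min f$. Logarithms are natural.

For $\gamma\in(0,1]$, the *restart chain* of $\pi$ is
$$
P_{\pi,\gamma}=\gamma P_\pi+(1-\gamma)\mathbf 1d_0 .
$$
Its stationary distribution $d_{\pi,\gamma}$ is the normalized discounted state distribution when $\gamma<1$, and the steady-state distribution when $\gamma=1$. The performance of $\pi$ is $\eta_{\pi,\gamma}=\mathbb E_{s\sim d_{\pi,\gamma},a\sim\pi}[r(s,a)]$, and $A_{\pi,\gamma}$ is its usual advantage function. The case $\gamma=1$ is the average criterion.

### 2.2 Time Constants

Let $P$ be an irreducible stochastic matrix with stationary distribution $d$. Its deviation matrix $Z=(I-P+\mathbf 1d)^{-1}-\mathbf 1d$ is characterized by
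$$
(I-P)Zf=f-df,\qquad dZf=0. \tag{1}
$$
Let $H_B=\min\{t\ge0:s_t\in B\}$, and define
$$
\tau(P)=\max_{0\le f\le1}\mathrm{sp}(Zf),\qquad K(P)=\sum_z d(z)\,\mathbb E_xH_z=\operatorname{tr}Z .
$$
The first quantity is the one-norm ergodicity coefficient of $Z$. The second does not depend on $x$. We put $\tau_{\pi,\gamma}=\tau(P_{\pi,\gamma})$. Kemeny's constant, in the convention of Ma et al., is $\kappa_\pi=K(P_\pi)+1$.

### 2.3 Trust Region Method

Fix policies $\pi,\pi'$ and let $\bar A(s)=\mathbb E_{a\sim\pi'}[A_{\pi,\gamma}(s,a)]$. The performance difference formula [Kakade and Langford, 2002; Ma et al., 2021, Lemma 1 and Corollary 1] states that $\eta_{\pi',\gamma}-\eta_{\pi,\gamma}=d_{\pi',\gamma}\bar A$. The surrogate objective is $L_{\pi,\gamma}(\pi')=d_{\pi,\gamma}\bar A$, and its error is
$$
\mathrm{Err}:=\eta_{\pi',\gamma}-\eta_{\pi,\gamma}-L_{\pi,\gamma}(\pi')=(d_{\pi',\gamma}-d_{\pi,\gamma})\bar A. \tag{2}
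$$
Let $\epsilon=\max_s|\bar A(s)|$ and $\bar D=\mathbb E_{s\sim d_{\pi,\gamma}}[D_{\rm TV}(\pi'\|\pi)[s]]$. The main theorem of Ma et al. is
$$
|\mathrm{Err}|\le2\epsilon\,\xi_\gamma\bar D,\qquad 
\xi_\gamma=\min\Big\{\frac{\gamma}{1-\gamma},\ \Big|\frac{\gamma(\kappa_{\pi'}-1)}{1-(1-\gamma)\kappa_{\pi'}}\Big|\Big\}. \tag{3}
$$
The bound of Dai and Gluzman, in two-sided form, is
$$
|\mathrm{Err}|\le2\epsilon\,\gamma\tau_{\pi',\gamma}\bar D. \tag{4}
$$

## 3 Relative-Error Theory with Discounted and Average Criteria

This section states the new bound and shows that it is tight. The proofs are in Appendix A.

### 3.1 General Formulation

For $\alpha\in[0,1]$, the *clipping region* around $\pi$ is the set of policies
$$
\mathcal C_\alpha(\pi)=\{\sigma:\ |\sigma(a|s)-\pi(a|s)|\le\alpha\,\pi(a|s)\ \text{ for all }s,a\}.
$$
This is the region that the clipped objective of PPO aims at. We do not require $\pi'$ to lie in it. Its average distance from the region is
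$$
\delta_\alpha=\min_{\sigma\in\mathcal C_\alpha(\pi)}\mathbb E_{s\sim d_{\pi,\gamma}}\big[D_{\rm TV}(\pi'\|\sigma)[s]\big].
$$
Thus $\delta_0=\bar D$, and $\delta_\alpha=0$ when $\pi'\in\mathcal C_\alpha(\pi)$. For $u\in(0,1]$, define the decreasing functions
$$
\ell(u)=1+\log\frac1u,\qquad 
\zeta_\pi(u)=\min\Big\{\sqrt{2(\kappa_\pi-1)\,\ell(u)},\ \ \ell(u)\sqrt{\tau_{\pi,\gamma}}\Big\}.
$$

### 3.2 Policy Improvement Bound

We first compare the time constants of the restart chain with Kemeny's constant.

**Proposition 1.** *For every policy $\pi'$ and $\gamma\in(0,1]$,*
$$
\tfrac12\le\tau_{\pi',\gamma}\le K(P_{\pi',\gamma})\le2(\kappa_{\pi'}-1).
$$
*For $\gamma=1$ we have $\tau_{\pi',1}\le\kappa_{\pi'}-1=\xi_1$. For $\gamma<1$,*
$$
\gamma\tau_{\pi',\gamma}\le\frac{\gamma}{1-\gamma}\tanh\Big((\kappa_{\pi'}-1)\log\frac1\gamma\Big)<\min\Big\{\frac\gamma{1-\gamma},\ \kappa_{\pi'}-1\Big\}\le\xi_\gamma. \tag{5}
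$$

In particular, (4) implies (3). The rise of $\xi_\gamma$ to $2(\kappa_{\pi'}-1)$ at an intermediate discount factor, noted in Remark 2 of Ma et al., is not needed in the bound.

The next result is the main step. It controls the shift of the state distribution *relative to the mass of the test function*, which total variation cannot do.

**Proposition 2.** *Let $\pi,\pi'$ be any policies, let $u\in(0,1]$, and suppose that $\mu:=2\alpha\zeta_{\pi'}(u)<1$. Every $f:\mathcal S\to[0,1]$ with $d_{\pi',\gamma}f\le u$ satisfies*
$$
|d_{\pi',\gamma}f-d_{\pi,\gamma}f|\le\frac{\mu u+\gamma\tau_{\pi',\gamma}\,\delta_\alpha}{1-\mu}.
$$

We apply this to the positive and negative parts of $\bar A$. Let
$$
\bar\epsilon=\mathbb E_{s\sim d_{\pi,\gamma}}|\bar A(s)|
$$
be the mean absolute advantage. If $\bar A\equiv0$ there is no error, so assume $\bar\epsilon>0$. Abbreviate $\ell=\ell(\bar\epsilon/\epsilon)$ and $\zeta_\pi=\zeta_\pi(\bar\epsilon/\epsilon)$, and likewise for $\pi'$.

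**Theorem 1.** *Let $\gamma\in(0,1]$, and let $\pi,\pi'$ be any two policies.*

*(i) For every $\alpha\ge0$ with $\lambda:=4\alpha\zeta_{\pi'}<1$,*
$$
\big|\eta_{\pi',\gamma}-\eta_{\pi,\gamma}-L_{\pi,\gamma}(\pi')\big|\le\frac{\lambda\,\bar\epsilon+2\epsilon\,\gamma\tau_{\pi',\gamma}\,\delta_\alpha}{1-\lambda}. \tag{6}
$$

*(ii) If $\pi'\in\mathcal C_\alpha(\pi)$ and $\lambda:=4\alpha\min\{\zeta_\pi,\zeta_{\pi'},n/2\}<1$, then*
$$
\big|\eta_{\pi',\gamma}-\eta_{\pi,\gamma}-L_{\pi,\gamma}(\pi')\big|\le\frac{\lambda}{1-\lambda}\,\bar\epsilon. \tag{7}
$$

The choice $\alpha=0$ in (6) is exactly (4). After minimizing over $\alpha$, the theorem is therefore at least as strong as (3) and (4) on every instance.

To see the gain, take $\pi'\in\mathcal C_\alpha(\pi)$ with $\bar D$ of order $\alpha$, and let $\gamma\ge1/2$ and $\lambda\le1/2$. The penalty in (4) has order $\alpha\,\tau_{\pi',\gamma}\,\epsilon$. The penalty in (7) is at most $8\alpha\sqrt{\tau_{\pi',\gamma}}\;\ell\bar\epsilon$. We always have $\ell\bar\epsilon\le\epsilon$, and the ratio $\ell\bar\epsilon/\epsilon$ can be arbitrarily small.

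**Remark 1.** If $\zeta_{\pi'}$ is replaced by $\ell\sqrt{\tau_{\pi',\gamma}}$, the proof of (6) uses only that both restart chains have a single recurrent class. This covers unichain MDPs, the setting of Dai and Gluzman, and every finite MDP when $\gamma<1$.

**Remark 2.** In the second term of (6), one can replace neither $\epsilon$ by $\bar\epsilon$ nor $\tau_{\pi',\gamma}$ by $\tau_{\pi,\gamma}$. Take $\gamma=1$ and two states. State $0$ has reward $0$ and leads to state $1$ with a small probability $p$. The policies differ only at state $1$. There $\pi$ takes an action with reward $0$ that leaves with probability $1-p$, and $\pi'$ takes an action with reward $-1$ that leaves with probability $p$. Then $\epsilon=\tau_{\pi,1}=1$, $\bar\epsilon=\delta_0=p$ and $\tau_{\pi',1}=1/(2p)$. The error is $1/2-p$ in absolute value, while either replacement would give a bound of at most $2p$ at $\alpha=0$.

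### 3.3 Tightness of the Bound

The square roots and both powers of $\ell$ in Theorem 1 are necessary.

**Theorem 2.** *Let $\gamma\le1$, $6\le\tau_0\le1/(1-\gamma)$, $4\le n_0\le K_0$ and $\ell_0\ge4$, with $1/0=\infty$. Put*
$$
N=\min\big\{\sqrt{K_0\ell_0},\ \ell_0\sqrt{\tau_0},\ n_0\big\}.
$$
*For every $\alpha\in(0,1)$ there are an MDP as in Section 2.1 and policies $\pi$ and $\pi'\in\mathcal C_\alpha(\pi)$ such that:*

- *the MDP has two actions and at most $n_0$ states;*
- *both policies satisfy $\kappa-1\le K_0$ and $\tau\le\tau_0$;*
- *$\ell\le\ell_0$ and $\bar A\ge0$, so that $L_{\pi,\gamma}(\pi')=\bar\epsilon$;*

*and*
$$
L_{\pi,\gamma}(\pi')-(\eta_{\pi',\gamma}-\eta_{\pi,\gamma})\ \ge\ \frac{\alpha N}{160+\alpha N}\,\bar\epsilon .
$$

The conditions $\tau_0\le1/(1-\gamma)$ and $n_0\le K_0$ cost only constants. Indeed $\tau_{\pi,\gamma}\le1/(1-\gamma)$ by (5), and $n\le2\kappa_\pi-1$ for every irreducible chain [Hunter, 2012]. Together, the two theorems show that the worst value of $|\mathrm{Err}|/\bar\epsilon$ on the clipping region is $\Theta(\alpha N)$ when $\alpha N\le1/12$. When $\alpha N$ is large, almost all of the surrogate gain can be lost.

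**Remark 3.** The construction also separates Theorem 1 from (4). For every $k\ge1$ and $\gamma\ge5/6$, it gives an instance ($m=1$ in the proof) with
$$
\tau\le6,\qquad \ell\le4k,\qquad \epsilon=\alpha,\qquad \bar D=\alpha/2,\qquad L_{\pi,\gamma}(\pi')\le\alpha2^{-k}.
$$
The penalty in (4) is at least $\gamma\alpha^2/2$, so (4) certifies a positive gain only if $\alpha<2^{1-k}/\gamma$. Theorem 1 certifies half of the surrogate gain for all $\alpha\le1/(120k)$, without using the term $n/2$.

## 4 Consequences for Policy Optimization

### 4.1 Updates without a Pointwise Constraint

Clipping the objective does not force every probability ratio into the clipping interval. By (6), it is enough to control one moment of the ratio, of logarithmic order, under the sampling distribution.

**Corollary 1.** *Suppose $\pi(a|s)>0$ for all $s,a$. Put $p=\ell+\frac12\log(2\tau_{\pi',\gamma})$ and*
$$
\nu=\Big(\mathbb E_{s\sim d_{\pi,\gamma},\,a\sim\pi}\Big|\frac{\pi'(a|s)}{\pi(a|s)}-1\Big|^p\Big)^{1/p}.
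$$
*If $\lambda:=4e\,\nu\,\zeta_{\pi'}<1$, then $|\mathrm{Err}|\le1.2\,\lambda\bar\epsilon/(1-\lambda)$.*

### 4.2 A Step Size from the Current Policy

By (7), a policy in the clipping region improves on $\pi$ whenever $L_{\pi,\gamma}(\pi')/\bar\epsilon>\lambda/(1-\lambda)$. This test applies to any policy parametrization and needs no mixing information about $\pi'$.

For an explicit example, let $g(\pi)=\mathbb E_{s\sim d_{\pi,\gamma},a\sim\pi}|A_{\pi,\gamma}(s,a)|$, which is the one-norm of the tabular softmax policy gradient. Consider the update
$$
\pi'(a|s)=\pi(a|s)\Big(1+\alpha\big[\mathbf 1\{A_{\pi,\gamma}(s,a)>0\}-\Pr\nolimits_{b\sim\pi(\cdot|s)}(A_{\pi,\gamma}(s,b)>0)\big]\Big). \tag{8}
$$
It has $\bar A(s)=\frac\alpha2\mathbb E_{a\sim\pi}|A_{\pi,\gamma}(s,a)|$. Hence $\ell$ and $\zeta_\pi$ depend only on $\pi$ and not on $\alpha$.

**Corollary 2.** *If $g(\pi)>0$ and $\alpha=1/(12\zeta_\pi)$, the update (8) satisfies*
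$$
\eta_{\pi',\gamma}-\eta_{\pi,\gamma}\ge\frac{g(\pi)}{48\,\zeta_\pi}.
$$
*Suppose that rewards lie in $[0,1]$, that the update is iterated, and that $\tau_{\pi,\gamma}\le\bar\tau$ for all iterates. For $g_0\in(0,1]$, the number of iterates with $g(\pi)>g_0$ is at most*
$$
\frac{48\sqrt{\bar\tau}}{g_0}\Big(1+\log\frac{1+\bar\tau}{g_0}\Big).
$$

The guaranteed gain is linear in the gradient norm, up to a logarithm. Optimizing $\alpha$ in (4) with the same information gives a gain quadratic in the gradient norm.

## 5 Related Work

The closest results are (3) and (4), together with the average-reward bound of Zhang and Ross [2021]. The use of the restart chain and its ergodicity coefficient in this problem is due to Dai and Gluzman [2021], and the inequality $\tau\le K$ is due to Seneta [1993].

For finite horizons, Li et al. [2025] save a square root of the horizon using Pinsker's inequality and the chain rule for relative entropy. Lascu et al. [2025] obtain a discounted penalty in the averaged squared total variation, using an auxiliary occupancy measure or a concentrability coefficient. Both penalties scale with the range of the rewards, and neither is relative to the mean advantage. Mei et al. [2021] bound the Hessian of the discounted softmax objective by its gradient norm. That is a relative estimate, but its constant involves a distribution mismatch coefficient and the number of states.

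For Markov chains, O'Cinneide [1993] bounds the relative change of every stationary probability by a quantity of order $\alpha n$, and Thiede et al. [2014] give entrywise refinements. Proposition 2 replaces $n$ by the square root of a time constant, at a logarithmic price in the mass of the test function. It also allows an arbitrary additive remainder.

Several ingredients of the proofs are borrowed. The split into a multiplicative and an additive part is modeled on advanced composition in differential privacy [Dwork et al., 2010], which has square-root and linear growth in the same places. Lemma A.1(a) is implicit in the theory of stopping rules [Lovász and Winkler, 1995]. Lemma A.1(b) follows the classical route from a weak-type inequality to an $L\log L$ bound. Lemma A.2 is a standard transportation–entropy inequality (compare Bobkov and Götze [1999]). The factor $2$ in Proposition 1 is a discounted form of Lorden's [1970] renewal inequality.

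## 6 Conclusion

We proved a policy improvement bound for the discounted and average criteria that implies the bounds of Ma et al. and of Dai and Gluzman. On the clipping region it is a relative-error bound, with square-root dependence on a time constant of the current policy, and it is optimal up to an absolute constant. We have not optimized that constant. All statements concern exact advantages, and the effect of estimating them is left open.

## A Proofs

### A.1 Preliminaries

In this subsection $P$ is irreducible, and $d,Z,\tau,K$ are as in Section 2.2. By (1) and optional stopping, every set $B$ with $d(B)>0$ satisfies
$$
\mathbb E_x\big[Zf(s_{H_B})\big]-Zf(x)=\mathbb E_x\sum_{t<H_B}\big(df-f(s_t)\big). \tag{9}
$$

**Lemma A.1.** *Let $0\le f\le1$ and $df\le u$, where $u\in(0,1]$. Then*

*(a) $-\min Zf\le Ku$;*

*(b) $-\min Zf\le\tau\,u\,\ell(u)$.*

*Moreover, $\frac12\le\tau\le K$.*

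*Proof.* (a) Apply (9) with $B=\{z\}$ and the indicator of $z$. This gives $Z_{zz}-Z_{xz}=d(z)\mathbb E_xH_z$. Averaging over $x\sim d$ gives $Z_{zz}=d(z)\mathbb E_dH_z$. Averaging the inequality $\mathbb E_xH_z\le\mathbb E_xH_y+\mathbb E_yH_z$ over $y\sim d$ gives $\mathbb E_xH_z\le K+\mathbb E_dH_z$. Hence
$$
-Z_{xz}=d(z)(\mathbb E_xH_z-\mathbb E_dH_z)\le K\,d(z),
$$
and so $-Zf(x)\le K\,df$.

(b) Let $V=Zf-\min Zf$. Then $0\le V\le\tau$ and $dV=-\min Zf$. Choose $x$ with $V(x)=0$. For $a>0$, put $B=\{V\ge a\}$ and suppose $d(B)>0$. Applying (9) to $f$ gives $a\le u\,\mathbb E_xH_B$. Applying (9) to the indicator of $B$ gives $d(B)\,\mathbb E_xH_B\le\tau$. Thus $d(V\ge a)\le\tau u/a$ for all $a>0$, and
$$
dV\le\int_0^\tau\min\{1,\tau u/a\}\,\mathrm da=\tau u\,\ell(u).
$$

For the last claim, take any $0\le f\le1$. Since $Z\mathbf 1=0$,
$$
Zf(x)-Zf(y)=-Z(1-f)(x)-Zf(y)\le K(1-df)+K\,df=K.
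$$
Also $\mathrm{sp}(f)\le2\,\mathrm{sp}(Zf)$ by (1), which gives $\tau\ge\frac12$. ∎

For a distribution $p$ and a function $W>0$, let $\mathrm{Ent}_p(W)=p(W\log W)-(pW)\log(pW)$.

**Lemma A.2.** *If distributions $p,\tilde p$ satisfy $|\tilde p-p|\le\alpha p$ entrywise, then every $W>0$ satisfies*
$$
|\tilde pW-pW|\le\alpha\sqrt{2\,(pW)\,\mathrm{Ent}_p(W)}.
$$

*Proof.* On the support of $p$, let $\rho=\tilde p/p$ and $q(z)=p(z)W(z)/(pW)$. Then
$$
\tilde pW-pW=(pW)\,(q-p)\rho,\qquad D_{\rm KL}(q\|p)=\mathrm{Ent}_p(W)/(pW).
$$
Since $\mathrm{sp}(\rho)\le2\alpha$, Pinsker's inequality gives $|(q-p)\rho|\le2\alpha D_{\rm TV}(q\|p)\le\alpha\sqrt{2D_{\rm KL}(q\|p)}$. ∎

### A.2 Main Results

**Proof of Proposition 1.** Lemma A.1 gives $\frac12\le\tau_{\pi',\gamma}\le K(P_{\pi',\gamma})$ and settles the case $\gamma=1$.

Let $\gamma<1$. In this proof, $d$, $K=\kappa_{\pi'}-1$ and all hitting times refer to the chain $P_{\pi'}$ without restarts. Put $G=(I-\gamma P_{\pi'})^{-1}$. Since $d_{\pi',\gamma}=(1-\gamma)d_0G$, we have $(I-P_{\pi',\gamma})Gf=f-d_{\pi',\gamma}f$. The deviation matrix of the restart chain is therefore $G-\mathbf 1d_{\pi',\gamma}G$, and
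$$
\tau_{\pi',\gamma}=\max_{0\le f\le1}\mathrm{sp}(Gf),\qquad K(P_{\pi',\gamma})=\sum_z\Big(G_{zz}-\frac{d(z)}{1-\gamma}\Big). \tag{10}
$$

*The bound on $K(P_{\pi',\gamma})$.* Fix $z$ and put $\psi=\mathbb E_d[\gamma^{H_z}]$. The strong Markov property gives $d(z)/(1-\gamma)=(dG)(z)=\psi\,G_{zz}$.

By stationarity, $\Pr_d(H_z=t)$ is nonincreasing in $t$. So the law of $H_z$ is a mixture of uniform laws on sets $\{0,\dots,J\}$, where $J$ is random and $\mathbb EJ=2\mathbb E_dH_z$. For every integer $j\ge0$,
$$
\frac{1-\gamma^{j+1}}{(j+1)(1-\gamma)}\ge\frac1{1+j(1-\gamma)},
$$
because this is equivalent to $\gamma^j(1+j(1-\gamma))\le1$. Jensen's inequality now gives $1/\psi\le1+2(1-\gamma)\mathbb E_dH_z$. Hence
$$
G_{zz}-\frac{d(z)}{1-\gamma}=\frac{d(z)}{1-\gamma}\Big(\frac1\psi-1\Big)\le2\,d(z)\,\mathbb E_dH_z .
$$
Summing over $z$ gives $K(P_{\pi',\gamma})\le2K$.

*The bound (5).* Let $0\le f\le1$ be nonconstant, and put $h=(1-\gamma)Gf$ and $c=\log(1/\gamma)$. Then $h$ is nonconstant, and irreducibility gives $0<a<b<1$ for $a=\min h$ and $b=\max h$. Put $t=b-a$ and $p=(dh-a)/t$.

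Let $y$ minimize $h$. The strong Markov property and Jensen's inequality give, for every $z$,
$$
a\ge\mathbb E_y[\gamma^{H_z}]\,h(z)\ge\gamma^{\mathbb E_yH_z}h(z).
$$
Take logarithms, average over $z\sim d$, and bound the logarithm below by its chord on $[a,b]$. Do the same for $1-h=(1-\gamma)G(1-f)$. The results are
$$
cK\ge p\log\frac ba,\qquad cK\ge(1-p)\log\frac{1-a}{1-b}.
$$
The logarithmic mean $M(x,y)=(y-x)/\log(y/x)=\int_0^1x^{1-s}y^s\,\mathrm ds$ is superadditive by Hölder's inequality. Therefore
$$
t\le cK\big[M(a,b)+M(1-b,1-a)\big]\le cK\,M(1-t,1+t)=\frac{cK\,t}{\operatorname{artanh}t}.
$$
So $t\le\tanh(cK)$, and (10) gives the first inequality of (5).

The second inequality follows from $\tanh x<\min\{1,x\}$ for $x>0$ and $\gamma c\le1-\gamma$. The third follows from $|1-(1-\gamma)\kappa_{\pi'}|=|\gamma-(1-\gamma)K|\le\max\{\gamma,(1-\gamma)K\}$. ∎

**Proof of Proposition 2.** Let $\sigma\in\mathcal C_\alpha(\pi)$ attain $\delta_\alpha$. Write $P,R,P'$ for the restart chains of $\pi,\sigma,\pi'$. Let $d,d'$ be the stationary distributions of $P,P'$, and let $Z',\tau'$ belong to $P'$. Note that $|R-P|\le\alpha P$ entrywise.

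Put $T=\min\{2(\kappa_{\pi'}-1),\ \tau'\ell(u)\}$, so that $\mu=2\alpha\sqrt{T\ell(u)}$. Define
$$
\mathcal F=\{f:\ 0\le f\le1,\ d'f\le u\},\qquad X=\max_{f\in\mathcal F}\ d\,\big|(P'-P)Z'f\big|,
$$
where the absolute value is entrywise. The maximum exists by compactness.

From (1) and $dP=d$ we get $d'f-df=d(P'-P)Z'f$. Consequently
$$
|d'f-df|\le X\quad\text{and}\quad df\le u+X\qquad\text{for all }f\in\mathcal F. \tag{11}
$$
It remains to bound $X$. Fix a maximizer $f$.

*Step 1: the rescaled potential lies in $\mathcal F$.* Let $h=(Z'f-\min Z'f)/T$. Proposition 1 gives $T\ge\tau'$, so $0\le h\le1$. Lemma A.1 and Proposition 1 give $d'h=-\min Z'f/T\le u$. Thus $h\in\mathcal F$.

Put $W=T(h+u)$. This function is positive and differs from $Z'f$ by a constant. So $X=d|(P'-P)W|$ and $\mathrm{sp}(W)\le\tau'$. Applying (11) to $h$ gives
$$
dPW=dW\le T(2u+X)\le2T(u+X). \tag{12}
$$

*Step 2: the mean one-step entropy of $W$ is small.* Let $\mathcal E=\sum_sd(s)\,\mathrm{Ent}_{P(s,\cdot)}(W)$ and $\phi(w)=w\log\frac{w}{Tu}-w$. Then $\phi'(W)=\log(1+h/u)$ lies in $[0,\ell(u)]$. Using $dP=d$ and then the convexity of $\phi$,
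$$
\begin{aligned}
\mathcal E&=d\big[P\phi(W)-\phi(PW)\big]=d\big[\phi(W)-\phi(PW)\big]\\
&\le d\big[\phi'(W)\,(W-PW)\big]\le\ell(u)\;d(W-PW)^+ .
\end{aligned}
$$
Since $d(W-PW)=0$, we have $d(W-PW)^+=d(PW-W)^+$. By (1),
$$
PW-W=d'f-f-(P'-P)W\le u+|(P'-P)W|.
$$
Hence
$$
\mathcal E\le\ell(u)\,(u+X). \tag{13}
$$

*Step 3: closing the inequality.* At each state,
$$
|(P'-R)W|(s)\le\gamma\,\mathrm{sp}(W)\,D_{\rm TV}(\pi'\|\sigma)[s],
$$
so $d|(P'-R)W|\le\gamma\tau'\delta_\alpha$. Next apply Lemma A.2 to each row of $P$ and $R$, and then the Cauchy–Schwarz inequality. With (12) and (13), this gives
$$
d|(R-P)W|\le\alpha\sqrt{2\,(dPW)\,\mathcal E}\le2\alpha\sqrt{T\ell(u)}\,(u+X)=\mu(u+X).
$$
Therefore $X\le\gamma\tau'\delta_\alpha+\mu(u+X)$. Solve for $X$ and use (11). ∎

**Proof of Theorem 1.** Write $d=d_{\pi,\gamma}$, $d'=d_{\pi',\gamma}$ and $v=\bar\epsilon/\epsilon$. Let $f_+$ and $f_-$ be the positive and negative parts of $\bar A/\epsilon$. Then $0\le f_\pm\le1$ and $df_\pm\le v$. With $E_\pm=|d'f_\pm-df_\pm|$, equation (2) gives
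$$
|\mathrm{Err}|\le\epsilon\,(E_++E_-). \tag{14}
$$
By Proposition 1, $\zeta_\pi$ and $\zeta_{\pi'}$ are at least $1/\sqrt2$. In both parts we therefore have $\alpha\le\lambda/2<1/2$.

(i) Apply Proposition 2 to $f_\pm$ with $u=\max\{v,d'f_\pm\}$. Since $u\ge v$, we have $\mu\le\lambda/2$. Also $u\le v+E_\pm$. Hence
$$
\Big(1-\frac\lambda2\Big)E_\pm\le\frac\lambda2\,(v+E_\pm)+\gamma\tau_{\pi',\gamma}\delta_\alpha .
$$
This gives $(1-\lambda)E_\pm\le\lambda v/2+\gamma\tau_{\pi',\gamma}\delta_\alpha$, and (6) follows from (14).

(ii) If the minimum is $\zeta_{\pi'}$, use (i) with $\delta_\alpha=0$.

Suppose the minimum is $\zeta_\pi$. We have $\pi\in\mathcal C_{\alpha'}(\pi')$ for $\alpha'=\alpha/(1-\alpha)$. Apply Proposition 2 with the two policies exchanged, radius $\alpha'$ and $u=v$. The remainder term vanishes, and $\mu=\lambda/(2(1-\alpha))<1$. Thus
$$
E_\pm\le\frac{\lambda v/2}{1-\alpha-\lambda/2}\le\frac{\lambda v/2}{1-\lambda},
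$$
and (7) follows from (14).

Suppose the minimum is $n/2$, so that $\lambda=2\alpha n$. This case is O'Cinneide's bound. By the Markov chain tree theorem, each stationary probability is proportional to a sum of products of $n-1$ transition probabilities. The entries of the two restart chains differ by factors in $[1-\alpha,1+\alpha]$. So $d'(s)/d(s)$ and its reciprocal are at most
$$
\Big(\frac{1+\alpha}{1-\alpha}\Big)^{n-1}\le(1-2\alpha)^{-n}\le\frac1{1-\lambda}.
$$
Hence $|d'-d|\le\frac{\lambda}{1-\lambda}d$ entrywise, and (7) follows from (2). ∎

**Proof of Theorem 2.** Fix integers $k,m\ge1$ with $(1-\gamma)m^2\le1/2$. They are chosen at the end.

*The MDP.* The states are pairs $(i,j)$ with stage $0\le i\le k$ and position $|j|<m$. Thus $n=(k+1)(2m-1)\le4km$. The initial state is $w=(0,0)$. Action $a\in\{-1,+1\}$ decreases $j$ by one with probability $\frac12+\frac a4$, and otherwise increases it by one. There are two boundary rules:

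- A move to $j=-m$ leads to $w$.
- A move to $j=m$ leads to $(i+1,0)$ if $i<k$, and to $w$ if $i=k$.

Every policy induces an irreducible chain. Let $B$ be the last stage, and let $r(s,a)=a\,\mathbf 1_B(s)$.

Take $\pi(a|s)=\frac12$ and $\pi'(a|s)=\frac12(1+\alpha a)$. Under $\pi$ the position is a simple random walk. Under $\pi'$ it increases with probability $(1-\beta)/2$, where $\beta=\alpha/2$. The expected reward under $\pi$ is zero at every state, so $A_{\pi,\gamma}=r$ and $\bar A=\alpha\mathbf 1_B$. Therefore
$$
\epsilon=\alpha,\qquad L_{\pi,\gamma}(\pi')=\bar\epsilon=\alpha\,d_{\pi,\gamma}(B),\qquad\eta_{\pi',\gamma}-\eta_{\pi,\gamma}=\alpha\,d_{\pi',\gamma}(B).
$$

*The mass of the last stage.* Divide a trajectory of the restart chain into *runs*. A run ends at a restart or at a move to $j=\pm m$, and it *succeeds* if it ends by a move to $j=m$. Let $q$ and $q'$ be the success probabilities from $j=0$ under $\pi$ and $\pi'$.

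Under a fixed policy, the success probability and the mean length of a run are the same in every stage. Between consecutive runs in stage $0$, stage $i$ is reached with probability $q^i$ under $\pi$. The renewal–reward theorem gives
$$
\frac1{d_{\pi,\gamma}(B)}=\sum_{i=0}^kq^{-i},\qquad\frac1{d_{\pi',\gamma}(B)}=\sum_{i=0}^k(q')^{-i}. \tag{15}
$$

The simple random walk from $0$ leaves $(-m,m)$ in mean time $m^2$. Symmetry and Jensen's inequality give $\frac12\ge q\ge\frac12\gamma^{m^2}\ge\frac14$. So $\frac124^{-k}\le d_{\pi,\gamma}(B)\le2^{-k}$, and $\ell\le1+\log2+k\log4\le4k$.

A successful path with $t$ downward steps has likelihood ratio $(1+\beta)^t(1-\beta)^{t+m}\le(1-\beta)^m$. Hence $q'\le(1-\beta)^mq$, and in particular $(q')^{-k}\ge(1+\beta km)\,q^{-k}$. The term $q^{-k}$ is at least half of the first sum in (15). It follows that
$$
d_{\pi',\gamma}(B)\le\frac{d_{\pi,\gamma}(B)}{1+\alpha km/4}. \tag{16}
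$$

*The time constants.* The simple random walk started at $j$ visits $j$ on average $(m^2-j^2)/m\le m$ times before leaving $(-m,m)$. The biased walk obeys the same bound, because a closed path of length $2t$ has likelihood ratio $(1-\beta^2)^t\le1$. The next two estimates therefore hold for both policies.

Consider first the chain without restarts, with stationary distribution $d$. For $z\ne w$, the expected number of visits to $z$ before $H_w$, starting from $z$, equals $d(z)(\mathbb E_zH_w+\mathbb E_wH_z)$ [Aldous and Fill, 2002, Chapter 2]. This number is at most $m$, since after a run ends its stage can be re-entered only through $w$. Thus
$$
\kappa-1=\sum_zd(z)\,\mathbb E_wH_z\le nm\le4km^2 .
$$

In the restart chain, a run from any position has mean length at most $(2m-1)m\le2m^2$. Every later run returns to $w$ with probability at least $\frac12$. So $M:=\max_x\mathbb E_xH_w\le6m^2$. For $0\le f\le1$, equation (9) with the set $\{w\}$ places all the values $Zf(w)-Zf(x)$ in one interval of length $M$. Hence $\tau\le6m^2$.

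*The choice of $k$ and $m$.* Take
$$
k=\Big\lfloor\frac{\min\{\ell_0,n_0\}}4\Big\rfloor,\qquad m=\Big\lfloor\min\Big\{\sqrt{\frac{K_0}{4k}},\ \sqrt{\frac{\tau_0}6},\ \frac{n_0}{4k}\Big\}\Big\rfloor .
$$
Both are at least $1$, and $(1-\gamma)m^2\le1/6$. The estimates above give $n\le n_0$, $\ell\le\ell_0$, $\kappa-1\le K_0$ and $\tau\le\tau_0$.

If $n_0\le\ell_0$, then $km\ge n_0/8\ge N/8$. Otherwise $k\ge\ell_0/8$, and
$$
km\ge\frac12\min\Big\{\frac{\sqrt{K_0k}}2,\ k\sqrt{\frac{\tau_0}6},\ \frac{n_0}4\Big\}\ge\frac N{40}.
$$
Substituting $km\ge N/40$ into (16) proves the theorem. ∎

**Proof of Corollary 1.** Let $\rho=\pi'/\pi$ and $\alpha=e\nu$. As before, $\lambda<1$ implies $\alpha<1/2$.

At a state $s$, clip each $\pi'(a|s)$ to the interval $[(1-\alpha)\pi(a|s),(1+\alpha)\pi(a|s)]$. This moves the vector by $c_s=\mathbb E_{a\sim\pi}(|\rho-1|-\alpha)^+$ in one-norm, and changes its total mass by at most $c_s$. The mass can be restored to $1$ within the same intervals at a further cost of at most $c_s$. So $\delta_\alpha\le\mathbb E_{s\sim d_{\pi,\gamma}}[c_s]$.

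Since $p\ge1$, we have $(x-\alpha)^+\le x^p/\alpha^{p-1}$ for $x\ge0$. Writing $\tau'=\tau_{\pi',\gamma}$, we get
$$
\delta_\alpha\le\alpha e^{-p}=\frac{\alpha\,\bar\epsilon}{e\,\epsilon\sqrt{2\tau'}} .
$$
Proposition 1 gives $\zeta_{\pi'}\ge\sqrt{\tau'}$. Hence $2\epsilon\gamma\tau'\delta_\alpha\le\frac{\sqrt2}{4e}\lambda\bar\epsilon\le0.2\,\lambda\bar\epsilon$. Now apply (6). ∎

**Proof of Corollary 2.** The update (8) is a policy in $\mathcal C_\alpha(\pi)$. Since $\mathbb E_{a\sim\pi}A_{\pi,\gamma}(s,a)=0$, it has
$$
\bar A(s)=\alpha\,\mathbb E_{a\sim\pi}\big[A_{\pi,\gamma}(s,a)^+\big]=\frac\alpha2\,\mathbb E_{a\sim\pi}|A_{\pi,\gamma}(s,a)|.
$$
Thus $L_{\pi,\gamma}(\pi')=\bar\epsilon=\alpha g(\pi)/2$. Theorem 1(ii) applies with $\lambda\le1/3$, so the true gain is at least $\bar\epsilon/2=g(\pi)/(48\zeta_\pi)$.

Now let rewards lie in $[0,1]$. Up to an additive constant, the value function of $\pi$ is the deviation matrix of $P_{\pi,\gamma}$ applied to the expected reward. Its span is therefore at most $\bar\tau$, and $|A_{\pi,\gamma}|\le1+\bar\tau$. An iterate with $g(\pi)>g_0$ then has
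$$
\zeta_\pi\le\sqrt{\bar\tau}\,\Big(1+\log\frac{1+\bar\tau}{g_0}\Big).
$$
The performance never decreases and stays in $[0,1]$, which gives the stated count. ∎
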